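\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\Ca}{\mathbf{cap}}
\newcommand{\mdp}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\need}{\mathit{need}}
\newcommand{\Solve}{\textsc{Solve}}
\newcommand{\Sweep}{\textsc{Sweep}}

\title{Efficient Strategy Synthesis for MDPs\\ with a Fixed Number of Layered Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consumption Markov decision processes describe an agent that spends a bounded resource in a stochastic environment and refills it in reload states. With one resource, almost-sure reachability and Büchi objectives are known to be solvable in polynomial time. We extend this result to every fixed number of resources with binary-encoded capacities, provided that the resources are layered: they can be ordered so that a step which leaves one resource diminished reloads all the earlier ones. The algorithm is exact, also handles Rabin objectives, and returns all minimal initial loads together with a strategy of polynomial size.

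We also show that layering marks the boundary of tractability. For every fixed set of permitted patterns of consumption and reloading, the decision problem is in P if an associated conflict graph is acyclic, NP-complete if its shortest cycle has length at least three, and PSPACE-hard otherwise. The polynomial bound for layered resources extends to concurrent stochastic games with Büchi objectives and, using a recent algorithm for $\ell_\infty$-contractions, to partial recharging.
\end{abstract}

\begin{IEEEkeywords}
consumption Markov decision process, multiple resources, computational complexity, strategy synthesis
\end{IEEEkeywords}

\section{Introduction}

An autonomous agent seldom depends on a single resource. A delivery drone recharges its battery at stations that take prepaid credit, and the credit is topped up from a budget. A rover replaces an empty cell by a spare one, and the spares are restocked at a base. Running out of any of these resources ends the mission.

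\emph{Consumption Markov decision processes (CMDPs)} model an agent with one resource in a stochastic environment. Actions consume the resource, and \emph{reload states} restore it to its \emph{capacity}. Blahoudek et al.~\cite{source,cav} compute the least initial load, and a strategy, with which the agent never exhausts the resource and almost surely visits a target set once (\emph{reachability}) or infinitely often (\emph{Büchi}). Their algorithms run in polynomial time although all numbers are written in binary. They are stated for \emph{decreasing} models, in which every cycle has positive consumption.

In this paper, we extend their theorem to several resources, and we determine for which patterns of consumption and reloading such an extension is possible.

\subsection{Current approaches to multiple resources}

Storing the resource levels in the states takes time exponential in the length of the capacities. The exact methods for several resources that we know of have a similar dependence on the numbers in the model. The closest are the consumption games of Brázdil et al.~\cite{cgames}, where safety is solved in polynomial time when both the number of resources \emph{and the largest consumption} are fixed. Energy games of fixed dimension are solvable in pseudo-polynomial time~\cite{jls}. With capacities, they are EXPTIME-complete already in a fixed dimension~\cite{fjls}.

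Later work on CMDPs studies teams of agents~\cite{multiagent}, partial observation~\cite{shield}, and set-valued transitions~\cite{yin}, with one resource per agent. Mean-payoff games, whose difficulty motivated~\cite{source}, have recently been solved in polynomial time; see~\cite{comin} for an account. That result also concerns a single quantity.

\subsection{Layered consumption MDPs}

A step \emph{drains} a resource if it consumes the resource and does not reload it. We call a CMDP \emph{layered} if its resources can be numbered so that a step draining resource $i$ reloads the resources $1,\dots,i-1$. The drone is an example: its credit goes down only when its battery is refilled. Any resource can still be reloaded on its own, and every CMDP with one resource is layered.

Our main result (Theorems~\ref{thm:buchi} and~\ref{thm:rabin}) solves almost-sure Büchi and reachability objectives in a layered CMDP with $d$ resources and $N$ transitions using $2^{O(d^2)}N^{O(d)}$ arithmetic operations, whatever the capacities are. Rabin objectives are also polynomial for fixed $d$. The case $d=1$ gives the theorems of~\cite{source} for these objectives, without the restriction to decreasing models. The exponent has to grow linearly with $d$ (Theorem~\ref{thm:exponent}).

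Unless $\mathsf{P}=\mathsf{NP}$, no other pattern of consumption and reloading admits a polynomial algorithm (Theorem~\ref{thm:trichotomy}). Hardness is expected when two resources can be drained side by side. We show that the problem stays NP-complete when every \emph{pair} of resources is layered but the pairwise orders form a cycle.

Finally, we extend the polynomial bound for a fixed number of layered resources to partial recharging (Theorem~\ref{thm:charge}) and, for Büchi objectives, to concurrent stochastic games (Theorem~\ref{thm:games}). Only partial recharging relies on the recent fixed-point algorithms.

Several ingredients are borrowed. The discipline in which one counter resets all lower ones comes from nested distance desert automata~\cite{kirsten} and hierarchical cost conditions~\cite{cl}, where it serves boundedness questions. The repeated removal of unusable reloads comes from~\cite{source,cav}. Other debts are noted where they arise.

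\subsection{Outline}

Section~\ref{sec:prelims} defines the model and Section~\ref{sec:lists} the representation of strategies. Section~\ref{sec:arenas} replaces chance by an opponent. Sections~\ref{sec:sweep} and~\ref{sec:buchi} remove the resources one at a time and solve the Büchi objective, and Section~\ref{sec:rabin} treats the other objectives. Section~\ref{sec:hard} contains the classification and Section~\ref{sec:ext} the two extensions. The Appendix proves two lemmata needed for membership in NP.

\section{Preliminaries}\label{sec:prelims}

We write $[d]=\{1,\dots,d\}$ and $\mathbb{N}=\{0,1,\dots\}$. Vectors are set in bold and compared component-wise. Numbers in the input are encoded in binary.

\subsection{CMDPs with several resources}

\begin{definition}[CMDP]
A \emph{CMDP with $d$ resources} is a tuple $\mdp=(S,A,\Delta,\gamma,R_1,\dots,R_d,\Ca)$. Here $S$ and $A$ are finite sets of \emph{states} and \emph{actions}, $\Delta(s,a,\cdot)$ is a probability distribution on $S$ for all $s$ and $a$, the function $\gamma\colon S\times A\to\mathbb{N}^d$ gives the \emph{consumption}, $R_i\subseteq S$ is the set of \emph{reload states} of resource $i$, and $\Ca\in\mathbb{N}^d$ lists the \emph{capacities}.
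\end{definition}

Let $\Succ(s,a)=\{t\mid\Delta(s,a,t)>0\}$. A \emph{step} is a triple $(s,a,t)$ with $t\in\Succ(s,a)$, and $N$ denotes the number of steps. The step \emph{reloads} $i$ if $t\in R_i$, and it \emph{retains} $i$ otherwise. It \emph{drains} $i$ if it retains $i$ and $\gamma(s,a)(i)\neq0$. When we describe only some actions of a state, the remaining ones are duplicates of these.

\subsection{Resource levels}

A \emph{configuration} is a pair $(s,\vec x)$ of a state and an integer vector $\vec 0\le\vec x\le\Ca$ of \emph{levels}. We write $(s,\vec x)\le(t,\vec y)$ if $s=t$ and $\vec x\le\vec y$. An action $a$ is \emph{enabled} in $(s,\vec x)$ if $\gamma(s,a)\le\vec x$. The step $(s,a,t)$ then leads to $(t,\vec x')$, where
\[
\vec x'(i)=\begin{cases}\Ca(i)&\text{if }t\in R_i,\\ \vec x(i)-\gamma(s,a)(i)&\text{otherwise.}\end{cases}
\]
Playing an action that is not enabled \emph{exhausts} a resource.

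\textbf{Remark.} In~\cite{source}, the resource is refilled on leaving a reload state. For $d=1$ the two conventions give the same safe runs, once a start in a reload state is read as a start with full load.

\subsection{Objectives and problems}

A \emph{strategy} maps each finite history, including its initial configuration, to an action. The \emph{reachability} and \emph{Büchi} objectives ask to visit a set $T\subseteq S$ at least once and infinitely often, respectively. A \emph{Rabin} objective is given by pairs $(E_j,F_j)$ of sets of states, $j\in[k]$. It asks that, for some $j$, the run visits $E_j$ finitely often and $F_j$ infinitely often. Parity objectives are a special case.

A strategy \emph{wins} from a configuration if no compatible run exhausts a resource and the objective holds with probability $1$. The configuration is then \emph{winning}. Winning configurations form an upward-closed set, because the same actions can be played with higher levels. The \emph{synthesis problem} is to compute all minimal winning configurations and one strategy that wins from every winning configuration. The \emph{decision problem} asks whether a given configuration is winning.

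For a set $U$ of configurations, an action is \emph{$U$-safe} in a configuration if it is enabled and all its outcomes lie in $U$. A \emph{$U$-witness} is a finite path of configurations that uses only $U$-safe actions and whose last action is played in a state of $T$.

If $W$ is the winning set of a Büchi objective, then a $W$-witness starts in every $z\in W$. Indeed, every history compatible with a winning strategy has positive probability and therefore ends in $W$, and some such history visits $T$.

\subsection{Conflicts between resources}

\begin{definition}[Layered CMDP]
The \emph{conflict graph} of $\mdp$ has the vertices $[d]$ and an arc $j\to i$, for $j\ne i$, whenever some step drains $i$ and retains $j$. We call $\mdp$ \emph{layered} if this graph is acyclic.
\end{definition}

We always number the resources of a layered CMDP so that arcs lead from larger to smaller numbers. A step that drains $i$ then reloads all of $[i-1]$.

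\begin{example}\label{ex:drone}
A drone has a battery (resource $1$) and credit (resource $2$), with $\Ca=(6,4)$. Its base $r$ reloads both, a charger $u$ reloads only the battery, and the Büchi target $s$ reloads nothing. Flying from $r$ to $s$ costs $(3,0)$, and flying from $u$ to $r$ costs $(6,0)$. In $s$, action $\mathsf a$ leads to $r$ for $(5,0)$ and action $\mathsf b$ leads to $u$ for $(2,3)$. The only arc of the conflict graph is $2\to1$. The state $s$ has two minimal winning loads, $(5,0)$ and $(2,3)$.
\end{example}

\section{Strategies with several counters}\label{sec:lists}

Our strategies keep one binary counter per resource and have no other memory.

\begin{definition}[Rule list]
A \emph{rule list} is a finite sequence of \emph{entries} $(s,\vec q,a)$, where $(s,\vec q)$ is a configuration and $a$ is an action. The entry \emph{covers} all $(s,\vec x)$ with $\vec x\ge\vec q$. In a covered configuration, the strategy of the list plays the action of the first entry that covers it.
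\end{definition}

In Example~\ref{ex:drone}, the entries for $s$ can be $(s,(5,0),\mathsf a)$ and $(s,(2,3),\mathsf b)$. For $d=1$, deleting the entries that are never selected leaves decreasing thresholds in every state. Rule lists then encode the finite counter strategies of~\cite{source}.

A rule list is a \emph{solution} if it covers every winning configuration and its strategy wins from every covered one. The minimal winning configurations are the minimal pairs $(s,\vec q)$ among its entries. It thus suffices to compute a solution.

\section{Replacing chance by an opponent}\label{sec:arenas}

Our recursion needs a class of models that is closed under the removal of a resource. We use the following games.

\begin{definition}[Arena]
An \emph{arena} with $d\ge0$ resources has capacities $\Ca$ and a finite set $V$ of vertices. Each vertex has a finite non-empty set of \emph{moves}, and each move is a finite non-empty set of \emph{edges}. An edge $e$ belongs to one move and has a target $t(e)\in V\cup\{\top,\bot\}$, a consumption $\gamma_e\in\mathbb{N}^d$, and a set $R_e\subseteq[d]$ of reloaded resources. Some edges are \emph{accepting}. We require:
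\begin{itemize}
\item[(A1)] $\gamma_e\le\Ca$, and $\gamma_e(i)=0$ for $i\in R_e$;
\item[(A2)] if $t(e)\in V$ and $\gamma_e(i)\ne0$, then $[i-1]\subseteq R_e$;
\item[(A3)] if $t(e)\notin V$, then $R_e=\emptyset$.
\end{itemize}
\end{definition}

In a configuration $(v,\vec x)$, the agent picks a move of $v$ and the opponent picks an edge $e$ of that move. The agent loses if $e$ is not \emph{enabled}, that is $\gamma_e\not\le\vec x$, or if $t(e)=\bot$. Otherwise the agent wins if $t(e)=\top$. In the remaining case, the play continues in $t(e)$ after subtracting $\gamma_e$ and reloading $R_e$. The agent wins an infinite play if it has infinitely many accepting edges.

A configuration is \emph{winning} if some strategy wins all plays from it. Rule lists and solutions are defined as before, with moves in place of actions. To \emph{redirect} an edge to $\top$ or $\bot$ means to change its target and to empty $R_e$.

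\begin{lemma}\label{lem:rank}
In an arena with $Z$ configurations, we can assign to each winning configuration $z$ a move $\tau(z)$ and a \emph{rank} $\rho(z)\in[Z]$ such that:
\begin{itemize}
\item[(a)] every edge of $\tau(z)$ is enabled and leads to $\top$ or to a winning $z'$, with $\rho(z')<\rho(z)$ unless the edge is accepting;
\item[(b)] every $z'\ge z$ is winning and has $\rho(z')\le\rho(z)$.
\end{itemize}
In particular, $\tau$ wins from every winning configuration.
\end{lemma}

\begin{proof}
Let $\rho(z)$ be the least $n$ such that some strategy winning from $z$ forces $\top$ or an accepting edge within $n$ edges. It is finite by König's lemma. Taking the first move of such a strategy for $\tau(z)$ gives (a). Part (b) holds because the same moves can be played with higher levels. Finally, renumber the values of $\rho$ consecutively from $1$.
\end{proof}

Given a layered CMDP $\mdp$ and a Büchi target $T$, we build an arena $\G_\mdp$ on $V=S$. The construction adapts the known gadgets for almost-sure winning~\cite{jkh,cjh}. The agent announces the outcome it hopes for, and the opponent pays with an accepting edge for choosing another one.

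An action with $\gamma(s,a)\not\le\Ca$ gives a move with a single edge to $\bot$ that consumes nothing. Any other action gives a move $(a,t^*)$ for each $t^*\in\Succ(s,a)$. This move contains:
\begin{itemize}
\item a \emph{check edge} to $\top$ with consumption $\gamma(s,a)$;
\item for each $t\in\Succ(s,a)$, an edge to $t$ that reloads the same resources as the step $(s,a,t)$ and consumes the retained ones according to $\gamma(s,a)$. It is accepting if and only if $s\in T$ or $t\ne t^*$.
\end{itemize}
Condition (A2) holds because $\mdp$ is layered. The arena has at most $N(N+1)$ edges.

\begin{lemma}\label{lem:arena}
Replacing each move $(a,t^*)$ by $a$ turns a solution of $\G_\mdp$ into a solution of $\mdp$.
\end{lemma}

\begin{proof}
In a covered configuration, the selected action is enabled thanks to the check edge, and all its outcomes are covered. The strategy thus induces a finite Markov chain on the covered configurations. The play in which the opponent always grants $t^*$ contains an accepting edge, and this edge starts in $T$. So $T$ is reachable from everywhere in the chain, and it is almost surely visited infinitely often.

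Conversely, let $W$ be the winning set of $\mdp$. In $z\in W$, choose the move $(a,t^*)$ given by the first step of a shortest $W$-witness from $z$. All its edges are enabled and lead to $\top$ or to $W$. A non-accepting edge into $W$ decreases the length of a shortest witness. Hence all of $W$ is winning in $\G_\mdp$, and so it is covered.
\end{proof}

\section{A resource that is never reloaded}\label{sec:sweep}

We solve arenas by two procedures that call each other. The procedure \Solve{} of the next section handles all arenas. The procedure \Sweep{} of this section handles an arena $\G$ in which no edge reloads the last resource $d$. It calls \Solve{} only on arenas with $d-1$ resources.

We call the level of resource $d$ the \emph{height}. We write a configuration as $(v,\vec y,g)$, where $g$ is the height and $\vec y$ lists the other levels. Let
\[
D=\{e\mid\gamma_e(d)\ne0\text{ and }t(e)\ne\bot\}.
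\]
By (A2), an edge of $D$ that leads to a vertex refills all the other resources. Its outcome therefore depends only on the height. For $X\subseteq D$, let $\G[X]$ arise from $\G$ by deleting resource $d$, redirecting $X$ to $\top$, and redirecting $D\setminus X$ to $\bot$. The winning set of $\G[X]$ grows with $X$.

Algorithm~\ref{alg:sweep} visits, in increasing order, the heights at which a new edge of $D$ becomes affordable. In this it resembles Dijkstra's algorithm for games~\cite{khachiyan}. For a rule list $L$ and $e\in D$, let $\need_L(e)$ be $\gamma_e(d)$ plus the least height of an entry of $L$ for $t(e)$. The second summand is $0$ if $t(e)=\top$, and $\min\emptyset=\infty$.

\begin{algorithm}[ht]
\KwIn{Arena $\G$ in which no edge reloads $d$}
\KwOut{A solution of $\G$}
$L\leftarrow$ the empty list; $h\leftarrow0$\;
\While{$h\le\Ca(d)$}{
 $X\leftarrow\{e\in D\mid\need_L(e)\le h\}$\;
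 $L'\leftarrow\Solve(\G[X])$\;
 give each entry of $L'$ the height $h$\;
 $L\leftarrow L'$ followed by $L$\;
 $h\leftarrow\min\{\need_L(e)\mid e\in D\setminus X\}$\;
}
\Return{$L$}
\caption{\Sweep$(\G)$.}\label{alg:sweep}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
If \Solve{} is correct for $d-1$ resources, then Algorithm~\ref{alg:sweep} returns a solution after at most $|D|+1$ iterations.
\end{lemma}

\begin{proof}
\textbf{Complexity.} The values $\need_L(e)$ never increase, and an entry of height $h$ can lower such a value only to $h+\gamma_e(d)>h$. Hence the iterations use heights $0=h_0<h_1<\cdots$ and sets $X_0\subsetneq X_1\subsetneq\cdots$.

\textbf{Correctness.} Let $L$ be the final list, fix a height $g$, and let $j$ be the last iteration with $h_j\le g$. The winning sets of the arenas $\G[X_i]$ grow with $i$, and later iterations come first in $L$. So $L$ covers $(v,\vec y,g)$ exactly when $(v,\vec y)$ is winning in $\G[X_j]$, and it then selects the same move as the solution of $\G[X_j]$. Moreover,
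\begin{equation}\label{eq:need}
X_j=\{e\in D\mid\need_L(e)\le g\}.
\end{equation}
The inclusion from left to right is clear. If $\need_L(e)\le g$, then this inequality already held after iteration $j$, since all later entries have height above $g$. Thus $e\notin X_j$ would give $h_{j+1}\le g$.

By (A2), the right-hand side of~\eqref{eq:need} consists of the edges of $D$ that satisfy $\gamma_e(d)\le g$ and lead from height $g$ to $\top$ or to a covered configuration. We now use induction on $g$.

From a covered $(v,\vec y,g)$, the strategy of $L$ follows a winning strategy of $\G[X_j]$ until an edge of $D$ is taken. If this never happens, the play is won. Otherwise the edge lies in $X_j$. It is then enabled and leads to $\top$ or to a covered configuration of smaller height, from which $L$ wins.

Conversely, take a strategy that wins from $(v,\vec y,g)$. The first edge of $D$ on any of its plays leads to $\top$ or to a winning configuration of smaller height, which is covered. The edge thus lies in $X_j$. So the strategy wins $\G[X_j]$ from $(v,\vec y)$, and $(v,\vec y,g)$ is covered.
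\end{proof}

\section{Büchi: dealing with reloads}\label{sec:buchi}

With one resource, a reload erases the past, so each reload state is simply usable or unusable. This fails for several resources, because reloading $d$ can leave the other levels at any of exponentially many values. We therefore cut a play slightly later, at the \emph{first consumption of $d$ after a reload of $d$}. At that point all levels are known.

Fix an arena $\G$ with $d\ge1$ resources and let
\[
K=\{e\mid\gamma_e(d)\ne0\text{ and }t(e)\in V\}.
\]
Taken at full height, an edge $e\in K$ is enabled by (A1) and (A2), and it leads to a configuration $z_e$ that depends only on $e$.

For $X,Y\subseteq K$ we define an arena $\G[X,Y]$ with four copies $(v,b,f)$ of each vertex, $b,f\in\{0,1\}$. The bit $b$ records that an accepting edge has occurred, and $f$ records that $d$ has been reloaded. For an edge $e$ taken from $(v,b,f)$, let $b'$ and $f'$ be the bits updated by $e$. The copy of $e$ leads to $(t(e),b',f')$, or to $t(e)$ if $t(e)\notin V$. It differs from $e$ as follows.
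\begin{itemize}
\item It does not reload $d$. If $f=1$, it does not consume $d$ either.
\item If $f=1$ and $e\in K$, it is an \emph{exit}. An exit is redirected to $\top$ if it is permitted and to $\bot$ otherwise.
\end{itemize}
Here a copy of $e\in K$ is \emph{permitted} if $e\in X$, or if $e\in Y$ and $b'=1$.

Up to its exit, a play of $\G[X,Y]$ simulates a play of $\G$. In the copies with $f=1$ the true height is $\Ca(d)$, and the stored height has no influence on winning. No edge reloads $d$, so \Sweep{} applies. Put
\[
\mathcal E(X,Y)=\{e\in K\mid z_e\text{ wins in copy }(0,0)\text{ of }\G[X,Y]\}.
\]
This operator is monotone in both arguments.

Algorithm~\ref{alg:solve} evaluates the usual nested fixed point for Büchi objectives over the subsets of $K$. From each list $L_r$ of its last round, it forms two \emph{blocks} of entries for $\G$. The block $B_{2r}$ consists of the entries of copy $(0,1)$, with their height raised to $\Ca(d)$. The block $B_{2r+1}$ consists of the entries of copy $(0,0)$. Both keep the order of $L_r$.

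\begin{algorithm}[ht]
\KwIn{Arena $\G$ with $d$ resources}
\KwOut{A solution of $\G$}
\If{$d=0$}{solve $\G$ as an ordinary Büchi game\;
\Return{a memoryless winning strategy, with one entry per winning vertex}}
$Y\leftarrow K$\;
\Repeat{$Y=Y_{\mathit{old}}$}{
 $Y_{\mathit{old}}\leftarrow Y$; $X_0\leftarrow\emptyset$; $n\leftarrow-1$\;
 \Repeat{$X_{n+1}=X_n$}{
  $n\leftarrow n+1$\;
  $L_n\leftarrow\Sweep(\G[X_n,Y])$\;
  $X_{n+1}\leftarrow\mathcal E(X_n,Y)$, read off from $L_n$\;
 }
 $Y\leftarrow X_n$\;
}
\Return{the concatenation $B_0B_1\cdots B_{2n+1}$}
\caption{\Solve$(\G)$.}\label{alg:solve}
\end{algorithm}

\begin{lemma}\label{lem:solve}
Let $d\ge1$. If \Sweep{} is correct for $d$ resources, then Algorithm~\ref{alg:solve} returns a solution after at most $(|K|+1)^2$ calls of \Sweep.
\end{lemma}

\begin{proof}
\textbf{Complexity.} The inner loop computes the least fixed point $\mu(Y)$ of $\mathcal E(\cdot,Y)$ by an increasing sequence. As $\mu$ is monotone, the sets $Y$ decrease. Each loop thus makes at most $|K|+1$ iterations. Upon termination,
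\[
\emptyset=X_0\subseteq\dots\subseteq X_n=Y=\mathcal E(Y,Y).
\]

\textbf{The strategy wins.} Let $W_r^{b,f}$ be the winning set of copy $(b,f)$ of $\G[X_r,Y]$. We have $X_r\subseteq Y$, and the bit $b$ is irrelevant in $\G[Y,Y]$. Hence
\begin{equation}\label{eq:incl}
W_r^{b,f}\subseteq W_n^{0,f}.
\end{equation}
The \emph{index} of a covered configuration is the number of the first block that covers it. Let $z$ have index $2r+1-f$ with $f\in\{0,1\}$. Then $z\in W_r^{0,f}$, the selected move is the one that $L_r$ selects for $z$ in copy $(0,f)$, and $z$ has full height if $f=1$. Every edge $e$ of this move is therefore enabled and does not lead to $\bot$. Suppose that $e$ leads to a configuration $z'$ of $\G$.

If the copy of $e$ is an exit, then it is permitted and $z'=z_e$. Since $e\in Y=\mathcal E(Y,Y)$, the block $B_{2n+1}$ covers $z'$. If $e$ is not accepting, then $e\in X_r$. In that case $r\ge1$ and $e\in\mathcal E(X_{r-1},Y)$, so the index of $z'$ is at most $2r-1$.

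If the copy of $e$ is not an exit, then $z'\in W_r^{b',f'}$, and $z'$ has full height if $f'=1$. By~\eqref{eq:incl}, the block $B_{2n+1-f'}$ covers $z'$. If $e$ is not accepting, then $b'=0$ and the index of $z'$ is at most $2r+1-f'\le 2r+1-f$.

So plays stay among the covered configurations. On an infinite play with finitely many accepting edges, the index would eventually be a constant $2r+1-f$. A suffix of the play would then use no exit and no accepting edge, and it would follow $L_r$ inside copy $(0,f)$. This contradicts the fact that $L_r$ is a solution.

\textbf{All winning configurations are covered.} Let $\tau$ and $\rho$ be given by Lemma~\ref{lem:rank} for $\G$. Put $Y^\circ=\{e\in K\mid z_e\text{ is winning}\}$ and $X^\circ=\mu(Y^\circ)$. We claim that $Y^\circ\subseteq X^\circ$.

Otherwise, choose $e\in Y^\circ\setminus X^\circ$ with the least $\rho(z_e)$, and simulate $\tau$ from $z_e$ in copy $(0,0)$ of $\G[X^\circ,Y^\circ]$. An exit $e'$ taken by such a play leads in $\G$ to $z_{e'}$, so $e'\in Y^\circ$. If no accepting edge has occurred up to and including $e'$, then $\rho(z_{e'})<\rho(z_e)$, and so $e'\in X^\circ$. Every exit taken is thus permitted, and the simulation wins. This gives $e\in\mathcal E(X^\circ,Y^\circ)=X^\circ$, a contradiction.

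By the claim and the monotonicity of $\mu$, the inclusion $Y^\circ\subseteq Y$ is an invariant of the outer loop. Consequently, the simulation of $\tau$ wins in copy $(0,0)$ of the final $\G[Y,Y]$ from every winning configuration of $\G$. All of these are covered by $B_{2n+1}$.
\end{proof}

In the following, an \emph{operation} is an addition, subtraction, or comparison of numbers bounded by twice the largest number in the input, or a bookkeeping step.

\begin{theorem}\label{thm:buchi}
For a layered CMDP with $d$ resources, $N$ steps, and a Büchi objective, a solution can be computed with $2^{O(d^2)}N^{O(d)}$ operations. For every fixed $d$, the synthesis problem is therefore solvable in polynomial time, with a strategy of polynomial size.
\end{theorem}

\begin{proof}
\textbf{Correctness.} Lemmata~\ref{lem:sweep} and~\ref{lem:solve} show by induction on $d$ that \Solve{} is correct. We run it on $\G_\mdp$ and apply Lemma~\ref{lem:arena}.

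\textbf{Complexity.} On an arena with $m$ edges, \Solve{} causes at most $(m+1)^2(4m+1)$ calls of \Solve{} on arenas with $4m$ edges and one resource fewer. Its output is assembled from at most $(m+1)(4m+1)$ of their outputs. For $d=0$, it takes polynomial time and returns at most $m$ entries. In total, there are $2^{O(d^2)}m^{3d}$ calls, and each list has at most $2^{O(d^2)}m^{2d+1}$ entries. The remaining work is polynomial in these quantities, and $m\le N(N+1)$.
\end{proof}

\section{Reachability and Rabin objectives}\label{sec:rabin}

Both objectives reduce to Büchi by a standard construction, whose use for parity objectives in CMDPs was suggested in~\cite{cav}. We check that it respects conflict graphs and rule lists.

\begin{lemma}\label{lem:rabin}
Given a CMDP $\mdp$ with a Rabin objective of $k$ pairs, or with a reachability objective (then $k=1$), we can build in polynomial time a CMDP $\mdp'$ with $O(k^2N)$ steps and a Büchi objective such that:
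\begin{itemize}
\item the conflict graph of $\mdp'$ is a subgraph of that of $\mdp$;
\item a configuration is winning in $\mdp$ if and only if it is winning in a designated copy of $S$ in $\mdp'$;
\item a solution of $\mdp'$ can be rearranged into a solution of $\mdp$.
\end{itemize}
For reachability, the rearranged list may cover further configurations, from which it only guarantees safety.
\end{lemma}

\begin{proof}
Consider a Rabin objective. Take copies $0,\dots,k$ of $S$ and actions $(a,j)$ for $0\le j\le k$. In copy $0$, the action $(a,j)$ behaves as $a$ and moves to copy $j$. In a copy $j\ge1$, every action behaves as its first component and stays in that copy. The exception are the states of $E_j$, which lead to a new absorbing state; these steps and the loop of the new state consume nothing. The targets are the states of $F_j$ in copy $j$, for all $j\ge1$. No new conflict arises.

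A strategy that wins from copy $0$ clearly gives a winning strategy in $\mdp$. Conversely, let $\sigma$ win in $\mdp$. Almost surely, the configurations and actions that occur infinitely often form an end component of the finite MDP of configurations, and inside an end component all configurations can almost surely be visited infinitely often~\cite[Sec.~10.6]{bk}. If the run satisfies the pair $j$, this component avoids $E_j$ and meets $F_j$, so it is winning in copy $j$. Hence we win from copy $0$ by following $\sigma$ until the configuration is winning in some copy $j\ge1$, and then switching to that copy.

Let $L_j$ be the part of a solution of $\mdp'$ that belongs to copy $j$, read as a list for $\mdp$. The list $L_1\cdots L_kL_0$ plays only enabled actions with covered outcomes, and the position of the first covering part never increases. In a bottom strongly connected component of the induced Markov chain, a single part $L_j$ is thus used. If $j=0$, the selected actions never leave copy $0$, since their outcomes would then be covered by an earlier part. This is impossible, as copy $0$ has no target. So $j\ge1$, and the component avoids $E_j$ and meets $F_j$.

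For reachability, take the copies $0$ and $1$, make all of copy $1$ the target, and move to copy $1$ exactly when an action is played in $T$. The equivalence is immediate, so $L_0$ covers precisely the winning configurations of $\mdp$. The list $L_0L_1$ plays only enabled actions with covered outcomes. From a winning configuration it follows $L_0$ until $T$ is visited, which happens almost surely.
\end{proof}

Together with Theorem~\ref{thm:buchi}, the lemma gives the following.

\begin{theorem}\label{thm:rabin}
In a layered CMDP with $d$ resources and $N$ steps, the synthesis problem is solvable with $2^{O(d^2)}N^{O(d)}$ operations for reachability, and with $2^{O(d^2)}(kN)^{O(d)}$ operations for a Rabin objective with $k$ pairs. The strategy is given by a rule list.
\end{theorem}

\section{Limits of efficient synthesis}\label{sec:hard}

A \emph{pattern} is a pair $(I,J)$ with $I\subseteq J\subseteq[d]$. A step \emph{matches} it if the step retains exactly $J$ and drains a subset of $I$. A CMDP \emph{conforms} to a set $\Sigma$ of patterns if each of its steps matches some pattern in $\Sigma$. The conflict graph of $\Sigma$ has an arc $j\to i$ whenever $i\in I$ and $j\in J\setminus\{i\}$ for some $(I,J)\in\Sigma$. It contains the conflict graph of every conforming CMDP.

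All lower bounds below concern \emph{safety}, that is, merely avoiding exhaustion. Safety is the special case $T=S$ of reachability and Büchi, and the special case $(\emptyset,S)$ of Rabin objectives.

\subsection{Long cycles}

Along an arc $p\to q$, the agent can be forced to copy the level of $p$ into $q$. A cycle allows the copying to go on forever, and we check an equation on the way.

\begin{lemma}\label{lem:nphard}
If the shortest cycle in the conflict graph of $\Sigma$ has length $\ell\ge3$, then safety is NP-hard for CMDPs conforming to $\Sigma$.
\end{lemma}

\begin{proof}
Name the cycle $1\to2\to\dots\to\ell\to1$ and count modulo $\ell$. Being shortest, it has no chords. So for each $q\in[\ell]$ there is $(I_q,J_q)\in\Sigma$ with $q\in I_q$ and $J_q\cap[\ell]=\{q-1,q\}$. A \emph{$q$-state} is a state that reloads exactly the resources outside $J_q$. In particular, it reloads $q+1$. A step that enters a $q$-state and consumes nothing but $q$ matches $(I_q,J_q)$.

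We reduce from \textsc{Subset Sum} with positive weights $w_0,\dots,w_{n-1}$ and target $0\le C\le\sum_iw_i$. For an integer $0\le b<2^n$ with bits $b_i$, let $w(b)=\sum_ib_iw_i$. Put $M=1+\sum_iw_i$, and give every resource the capacity $Q=2^nM-1$. Let $\lambda_1=1$, $\lambda_2=-1$, and $\lambda_q=0$ for the other $q$. Define
\[
\varphi_q(b)=Mb+\lambda_q\,(w(b)-C).
\]
Note that $|w(b)-C|<M$, and hence $\varphi_q(b)\le Q$.

For each $q\in[\ell]$, with $p=q-1$, we build a gadget. It has $p$-states $r_0,\dots,r_n$ and $q$-states $s_0,\dots,s_n,u_0,\dots,u_{n-1}$.
\begin{itemize}
\item The state $r_i$ leads to $s_i$ at no cost.
\item In $s_i$ with $i<n$, the agent declares a bit. Declaring $0$ consumes $M2^i+\lambda_qw_i>0$ units of $q$ and leads to $s_{i+1}$. Declaring $1$ is free and leads to $s_{i+1}$ or to $u_i$, each with probability $\frac12$. We call the latter outcome a \emph{challenge}.
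\item The state $u_i$ consumes $M2^i$ units of $p$ and leads to $r_{i+1}$, which reloads $q$.
\item The state $s_n$ consumes $Q-\varphi_q(2^n-1)$ units of $q$ and leads to the state $r_0$ of gadget $q+1$, which is a $q$-state.
\end{itemize}
The CMDP conforms to $\Sigma$. We start in the state $r_0$ of gadget $1$ with all resources full.

Consider one passage through gadget $q$, and let $r_j$ be the last of its states $r_i$ to be visited. Let $\beta$ be the number whose bits below $j$ are $1$ and whose other bits are the declared ones. Resource $q$ is full in $r_j$, so the passage ends with $\varphi_q(\beta)$ units of $q$.

Suppose that $w(b)=C$ for some $b$, and let the agent always declare the bits of $b$. In gadget $q$, it spends at most $Mb$ units of $p$ in total. It spends at most $Q-\varphi_q(b)=Q-Mb$ units of $q$. By induction, each gadget $q$ is entered with at least $Mb$ units of $p$, and the strategy is safe.

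Suppose now that there is no such $b$, and fix any strategy. We choose outcomes that lead to exhaustion. Inside gadget $q$, let $a$ be the current level of $p$ divided by $M$ and rounded down, and let $b$ be the value of $a$ on entry. We challenge a declared $1$ at position $i$ exactly when bit $i$ of $a$ is $0$. Write $\vee$ for bitwise disjunction. We claim that, unless a resource is exhausted, every visit of a state $r_j$ satisfies
\begin{equation}\label{eq:inv}
a\vee(2^j-1)\le b.
\end{equation}
This holds in $r_0$, and it implies $a\le b$. A challenge at position $i$ replaces $a$ by $a-2^i$. As bit $i$ of $a$ is $0$,
\[
(a-2^i)\vee(2^{i+1}-1)=2^{i+1}\lfloor a/2^{i+1}\rfloor-1<a\le b,
\]
which proves the claim.

After the last visited state $r_j$, the agent declares $1$ only where $a$ has the bit $1$. Thus~\eqref{eq:inv} gives $\beta\le b$. The next gadget is entered with the value $\lfloor\varphi_q(\beta)/M\rfloor\le\beta\le b$. In gadget $1$, equality requires $w(b)\ge C$, and in gadget $2$ it requires $w(b)\le C$. So the value strictly decreases in every round through the $\ell$ gadgets, and some resource is eventually exhausted.
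\end{proof}

The matching upper bound rests on two lemmata, which are proved in the Appendix. In both, $d$ is fixed, the conflict graph has no cycle of length two, and $W$ is the winning set of a Büchi objective.

\begin{lemma}\label{lem:few}
The number of minimal elements of $W$ is bounded by a polynomial in $N$.
\end{lemma}

\begin{lemma}\label{lem:short}
From every $z\in W$ there is a $W$-witness whose length is bounded by a polynomial in $N$.
\end{lemma}

\subsection{The classification}

\begin{theorem}\label{thm:trichotomy}
Fix $d$ and a set $\Sigma$ of patterns. For each of the reachability, Büchi, and Rabin objectives, the decision problem for CMDPs conforming to $\Sigma$ is
\begin{itemize}
\item[(i)] in P if the conflict graph of $\Sigma$ is acyclic;
\item[(ii)] NP-complete if the graph has a cycle, but none of length two;
\item[(iii)] PSPACE-hard if the graph has a cycle of length two.
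\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorems~\ref{thm:buchi} and~\ref{thm:rabin}.

Hardness in (ii) is Lemma~\ref{lem:nphard}. For membership, Lemma~\ref{lem:rabin} lets us assume a Büchi objective. Guess polynomially many configurations, with upward closure $U$, and a $U$-witness of polynomial length from each of them. Verify the witnesses, and accept if the given configuration lies in $U$. By Lemmata~\ref{lem:few} and~\ref{lem:short}, the guess $U=W$ is available. Conversely, from any configuration of a verified $U$, the agent can follow the witness of a guessed configuration below it. It starts anew when the witness ends or an outcome deviates. The run stays in $U$, and each attempt visits $T$ with probability bounded away from zero. Hence $U\subseteq W$.

For (iii) we use the familiar encoding of one equation by two inequalities, as in~\cite{rrs}. In a \emph{subset-sum game}, two players alternately choose one number from each of $n$ given pairs. Deciding whether a designated player can force the sum to equal a given $C$ is PSPACE-complete~\cite{fj}. Let $M$ bound all numbers of the game, including $C$.

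If the cycle is $1\to2\to1$, then $\Sigma$ has a pattern that may drain $1$ and a pattern that may drain $2$, and both retain both resources. We use only these patterns. Put $\Ca(1)=C$ and $\Ca(2)=nM-C$. The agent makes the choices of the designated player, and chance makes the others. The choice of $c$ is followed by two steps, which consume $c$ units of resource $1$ and $M-c$ units of resource $2$. The last choice is followed by an absorbing state without consumption. A run that starts with full resources is safe exactly when the chosen numbers sum to $C$.
\end{proof}

\subsection{Dependence on the number of resources}

\begin{theorem}\label{thm:exponent}
For all $n,k\ge1$, some layered CMDP with $2k$ resources and $O(kn)$ steps has at least $(n+1)^k$ minimal winning configurations. Moreover, under the Exponential Time Hypothesis, safety in layered CMDPs with $d$ resources and encoding length $|\mdp|$ cannot be decided in time $f(d)\,|\mdp|^{o(d)}$ for any computable $f$.
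\end{theorem}

\begin{proof}
Let all capacities be $n$. To \emph{pay $v$ at $i$} means to consume $v$ units of resource $2i-1$ and $n-v$ units of resource $2i$. All paying actions below lead to an absorbing state that reloads everything, so they drain nothing.

For the first claim, chance picks $i\in[k]$ and the agent pays some $v\in\{0,\dots,n\}$ at $i$. The minimal safe loads of the initial state correspond to the choices of one $v$ for each $i$.

For the second claim, take a simple graph on $\{0,\dots,n\}$ with at least one edge, and start with full resources. For $i=k,\dots,1$, the agent picks a vertex $v_i$. It then drains $v_i$ units of resource $2i$ and, in the next step, $n-v_i$ units of resource $2i-1$. These steps reload exactly the resources below the drained one, so the CMDP is layered. Afterwards, the agent can pay $v$ at $i$ if and only if $v=v_i$.

Now chance picks $i<j$. The agent has to pick adjacent vertices $u,v$ and, in one action, pay $u$ at $i$ and $v$ at $j$. A safe strategy exists exactly when the graph has a clique of size $k$. Under the hypothesis, this cannot be decided in time $f(k)\,n^{o(k)}$~\cite{chkx}.
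\end{proof}

\section{Partial recharging and adversaries}\label{sec:ext}

\subsection{Partial recharging}

We now allow $\gamma(s,a)\in\mathbb{Z}^d$, where a negative entry is a gain. A retained resource $i$ gets the level $\min\{\Ca(i),\vec x(i)-\gamma(s,a)(i)\}$. A step drains $i$ if it retains $i$ and $\gamma(s,a)(i)\ne0$, so gains also count in the conflict graph. Arenas are generalized in the same way. All updates remain monotone, and Lemmata~\ref{lem:rank}, \ref{lem:arena}, and~\ref{lem:rabin} hold with the same proofs.

Heights can now increase, so \Sweep{} must be replaced. We use the following result of Fearnley~\cite{fearnley}, which builds on a search procedure of OpenAI. We take it from the account in~\cite[Secs.~1 and~3.4]{comin}.

\begin{theorem}[\cite{fearnley}]\label{thm:contraction}
Let $\mathcal F\colon[0,1]^n\to[0,1]^n$ be a $(1-\varepsilon)$-contraction in the $\ell_\infty$-norm, given by an oracle that evaluates it exactly at rational points. A point within distance $\eta$ of its fixed point can be computed deterministically, with time and number of oracle calls polynomial in $n$, $\log(1/\varepsilon)$, and $\log(1/\eta)$.
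\end{theorem}

An \emph{overflow arena} is an arena in which no edge reloads $d$ and which is played with one more rule: an edge into $V$ that would raise the height above $\Ca(d)$ counts as reaching $\top$. Lemma~\ref{lem:rank} also holds under this rule.

We change $\G[X,Y]$ in two ways. It becomes an overflow arena. In the copies with $f=0$, an edge $e\in K$ with $\gamma_e(d)<0$ is redirected to $\bot$ unless it is permitted.

\begin{lemma}\label{lem:solve2}
With these changes, Lemma~\ref{lem:solve} holds under partial recharging, if \Sweep{} is replaced by any procedure that solves overflow arenas.
\end{lemma}

\begin{proof}
The operator $\mathcal E$ is still monotone, and~\eqref{eq:incl} still holds. An edge $e$ that causes an overflow is permitted, and in $\G$ it leads to $z_e=(t(e),\Ca)$. In the proof that the strategy wins, it is therefore treated exactly like an exit.

In the last part of the proof, the simulation of $\tau$ may take an edge $e'\in K$ with $\gamma_{e'}(d)<0$ while $f=0$. In $\G$, this edge leads to a winning $z'\le z_{e'}$. By Lemma~\ref{lem:rank}(b), $z_{e'}$ is winning and $\rho(z_{e'})\le\rho(z')$. So the edge is permitted for the same reason as an exit. It either wins by overflow, or the simulation continues faithfully.
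\end{proof}

To solve overflow arenas, we charge a tiny amount for each change of height and refund a larger amount on accepting edges. Such perturbations are known from energy parity games~\cite{cd}.

\begin{lemma}\label{lem:overflow}
An overflow arena $\G$ with $m$ edges and $d$ resources can be solved with polynomially many calls of \Solve{} on arenas with $2m$ edges and $d-1$ resources. The other work is polynomial in the sizes of $\G$ and of the returned lists. The solution is assembled from at most $2m+1$ of these lists.
\end{lemma}

\begin{proof}
Let $D$ be as in Section~\ref{sec:sweep}, and let $Z$ be the number of configurations. Put $U=\Ca(d)+1$ and
\[
\delta=\frac1{2m+4},\qquad\kappa=\frac{\delta}{Z+2},\qquad\varepsilon=\frac{\kappa}{U+1}.
\]
For $\vec u\in[0,U]^D$ let $\hat{\vec u}(e)=(1-\varepsilon)\vec u(e)+\kappa$. Then
\begin{equation}\label{eq:hat}
\vec u(e)+\varepsilon\le\hat{\vec u}(e)\le\vec u(e)+\kappa.
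\end{equation}
For a real $h$, let $X_h=\{e\in D\mid h-\gamma_e(d)\ge\hat{\vec u}(e)\}$. The arena $\G_h$ arises from $\G$ by deleting resource $d$ and adding the bit $b$ of Section~\ref{sec:buchi}. A copy of $e\in D$ is redirected to $\top$ if $e\in X_h$, or if $e\in X_{h+\delta}$ and $b'=1$. Otherwise it is redirected to $\bot$.

Let $H_{\vec u}(v,\vec y)$ be the least $h\in[0,U]$ for which $(v,\vec y)$ wins in copy $0$ of $\G_h$, or $U$ if there is none. Put $H_{\vec u}(\top,\cdot)=0$. The least $h$, if it exists, lies in the set $P$ formed by $0$ and by those numbers $\hat{\vec u}(e)+\gamma_e(d)$ and $\hat{\vec u}(e)+\gamma_e(d)-\delta$ that belong to $[0,U]$. We have $|P|\le2m+1$. With $\vec c$ denoting the capacities of the first $d-1$ resources, define
\[
\mathcal F(\vec u)(e)=H_{\vec u}(t(e),\vec c).
\]

\textbf{Algorithm and complexity.} One evaluation of $\mathcal F$ takes $|P|$ calls of \Solve. If no component of $\vec u$ exceeds that of $\vec v$ by more than $\lambda\ge0$, then $H_{\vec u}\le H_{\vec v}+(1-\varepsilon)\lambda$. So $\mathcal F$ is a monotone $(1-\varepsilon)$-contraction of $[0,U]^D$. Since $\log Z$ is polynomial in the size of $\G$, Theorem~\ref{thm:contraction} yields, after scaling, some $\vec u\in[0,U]^D$ within $\varepsilon/4$ of the fixed point $\vec u^*$. We fix this $\vec u$ and write $H=H_{\vec u}$. By~\eqref{eq:hat},
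\begin{equation}\label{eq:strict}
\mathcal F(\vec u)(e)\le\vec u(e)+\varepsilon/2<\hat{\vec u}(e).
\end{equation}

By the pigeonhole principle, there is $\theta\in\{\delta,2\delta,\dots,(2m+2)\delta\}$ such that no element of $P$ has its fractional part in $(\theta,\theta+\delta]$. Note that $\theta+\delta<1$. We go through the $h\in P$ with $\lceil h-\theta\rceil\le\Ca(d)$ in increasing order. For each, we append the entries of copy $0$ of a solution of $\G_h$, with the height $\lceil h-\theta\rceil$.

Call $H(v,\vec y)-g$ the \emph{deficit} of $(v,\vec y,g)$. The resulting list covers exactly the configurations with deficit at most $\theta$. In them, it follows the solution of $\G_h$ for $h=H(v,\vec y)$.

\textbf{The strategy wins.} Let $e$ be an edge of the move selected in a covered $(v,\vec y,g)$, and let $h=H(v,\vec y)$. The edge does not lead to $\bot$ and does not exhaust the first $d-1$ resources. Let $(v',\vec y',g')$ be its outcome, where $g'=g-\gamma_e(d)$ and possibly $v'=\top$.
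\begin{itemize}
\item Let $e\notin D$. If $e$ is not accepting, then $H(v',\vec y')\le h$. Otherwise $H(v',\vec y')\le h+\delta$, because whatever wins in copy $1$ of $\G_h$ wins in copy $0$ of $\G_{h+\delta}$.
\item Let $e\in D$. If $e$ is not accepting, then $e\in X_h$, and~\eqref{eq:strict} gives $H(v',\vec y')<h-\gamma_e(d)$. Otherwise the same holds with $h+\delta$ in place of $h$.
\end{itemize}
In all cases the new deficit is at most $\theta+\delta<1$, so $g'\ge0$. If the play is not yet won, then $g'\le\Ca(d)$. Hence $H(v',\vec y')<U$, and this value lies in $P$. By the choice of $\theta$, the new deficit is at most $\theta$, and the outcome is covered.

Non-accepting edges do not increase the deficit, and those in $D$ decrease it. The deficit takes finitely many values. An infinite play with finitely many accepting edges would thus have a suffix that avoids $D$ and the accepting edges, and on which $h$ is constant. This suffix would follow the solution of $\G_h$, a contradiction.

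\textbf{All winning configurations are covered.} Take $\tau$ and $\rho$ from Lemma~\ref{lem:rank}. For $e\in D$ with $t(e)\in V$, let $g_e$ be the least height such that $(t(e),\vec c,g_e)$ is winning, and let $\rho_e$ be the rank of this configuration. If there is no such height, put $g_e=U$ and $\rho_e=0$. If $t(e)=\top$, put $g_e=\rho_e=0$. When $\tau$ is played from a winning configuration of height $g$, the first edge $e'\in D$ of any play satisfies
\begin{equation}\label{eq:first}
g-\gamma_{e'}(d)\ge g_{e'}.
\end{equation}

Let $\vec w(e)=g_e+\kappa\rho_e$. Then $\vec w\in[0,U]^D$ and
\[
\hat{\vec w}(e)\le g_e+\kappa(\rho_e+1)\le g_e+\delta.
\]
We claim that $\mathcal F(\vec w)(e)\le\vec w(e)$. This is trivial if $\rho_e=0$. Otherwise put $h=\vec w(e)$, form the sets $X_h$ and $X_{h+\delta}$ from $\vec w$, and play $\tau$ from $(t(e),\vec c,g_e)$ up to the first edge $e'\in D$. By~\eqref{eq:first}, we have $e'\in X_{h+\delta}$. If~\eqref{eq:first} is strict, then also $e'\in X_h$. If it is an equality and no accepting edge has occurred up to and including $e'$, then $\rho_{e'}<\rho_e$, and again $e'\in X_h$. So $\tau$ wins the corresponding arena $\G_h$, which proves the claim.

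Iterating the monotone map $\mathcal F$ from $\vec w$ gives $\vec u^*\le\vec w$. Hence $\hat{\vec u}(e)\le\vec w(e)+2\kappa\le g_e+\delta$ for all $e\in D$. By~\eqref{eq:first}, every winning $(v,\vec y,g)$ now satisfies $H(v,\vec y)\le g+\delta\le g+\theta$, and so it is covered.
\end{proof}

\begin{theorem}\label{thm:charge}
For every fixed $d$, the synthesis problem for layered CMDPs with $d$ resources and partial recharging is solvable in polynomial time, for reachability, Büchi, and Rabin objectives.
\end{theorem}

\begin{proof}
Proceed as for Theorems~\ref{thm:buchi} and~\ref{thm:rabin}, using Lemmata~\ref{lem:solve2} and~\ref{lem:overflow}. Removing one resource multiplies the number of edges by $8$. It multiplies the number of calls and the length of the lists by a polynomial. Capacities and consumptions do not grow.
\end{proof}

The lower bounds of Section~\ref{sec:hard} use no gains. Acyclicity thus remains the boundary of tractability in this larger model, unless $\mathsf P=\mathsf{NP}$.

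\subsection{Concurrent adversaries}

In a \emph{concurrent consumption game}, an adversary picks an action $b$ from a finite set $B$ at the same time as the agent picks $a$. The distribution of successors and the consumption depend on $(s,a,b)$. Steps are quadruples $(s,a,b,t)$, and the conflict graph is defined as before. The agent may randomize and has to win against every strategy of the adversary. Turn-based stochastic games are a special case.

We use the fixed-point characterization of almost-sure Büchi winning in finite concurrent games~\cite{dah}. It provides a ranking of the winning set $W$ with the following property. For all $z\in W$ and $b\in B$ there is an action $a$ such that (1) all outcomes of $(a,b')$ lie in $W$, for every $b'\in B$, and (2) $z$ is a target or some outcome of $(a,b)$ has a smaller rank.

\begin{theorem}\label{thm:games}
For every fixed $d$, the synthesis problem for layered concurrent consumption games with $d$ resources and a Büchi objective is solvable in polynomial time, also with partial recharging.
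\end{theorem}

\begin{proof}
Build an arena on $S\cup(S\times B)$. A vertex $s$ has one move, with a non-accepting edge to each $(s,b)$ that changes no level. The vertex $(s,b)$ has a move $(a,t^*)$ for each $a$ and each $t^*\in\Succ(s,a,b)$. For every $b'\in B$, this move contains a check edge for $\gamma(s,a,b')$ and an edge for each step $(s,a,b',t)$, as in $\G_\mdp$. The latter edge is accepting if and only if $s\in T$ or $(b',t)\ne(b,t^*)$. If some $\gamma(s,a,b')\not\le\Ca$, the move leads to $\bot$ instead. We compute a solution of this arena in polynomial time.

Apply the ranking to the finite game on configurations, with a losing sink for exhaustion. It gives moves that stay in $W$ and decrease the rank in every round without an accepting edge. So the solution covers $W$.

In a covered $(s,\vec x)$, let the agent guess $b$ uniformly at random and play the action of the move $(a,t^*)$ selected in $((s,b),\vec x)$. The action is enabled and all outcomes are covered, whatever the adversary does. With probability bounded away from zero, the guess is right and the outcome is $t^*$. If this happened more times in a row than there are configurations, with no visit of $T$, the solution would allow a cycle without accepting edges. Hence $T$ is almost surely visited infinitely often.
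\end{proof}

\section{Conclusion \& future work}

Exact qualitative synthesis for consumption MDPs stays polynomial for every fixed number of layered resources. Among the classes of models defined by patterns of consumption and reloading, these are the only tractable ones unless $\mathsf P=\mathsf{NP}$.

When the conflict graph has a cycle of length two, our lower bound is PSPACE, while storing the levels in the states gives EXPTIME. We have not determined the exact complexity for each such set of patterns. We have also not optimized the constant in the exponent of Theorem~\ref{thm:buchi}, and the algorithms remain to be evaluated in practice.

\appendix

Throughout the Appendix, consumption is non-negative, $d$ is fixed, and the conflict graph has no cycle of length two. We use this assumption in the following form.
\begin{itemize}
\item[($*$)] If some step drains $j$ and retains $i\ne j$, then every step that drains $i$ reloads $j$.
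\end{itemize}
In particular, a step drains at most one resource.

\subsection{Proof of Lemma~\ref{lem:few}}

\begin{proof}
For $I\subseteq[d]$, an \emph{$I$-configuration} is one in which all resources outside $I$ are full. Let $M_I$ consist of the minimal elements among the winning $I$-configurations. We bound $|M_I|$ by induction on $|I|$, starting from $|M_\emptyset|\le|S|$. The lemma is the case $I=[d]$.

Call $i\in I$ \emph{regular} if there is $j\in I\setminus\{i\}$ such that every step that drains $i$ reloads $j$. By ($*$), at most one element of $I$ is not regular. Fix a regular $i$ with such a $j$, and let $(s,\vec x)\in M_I$ satisfy $\vec x(i)>0$.

Take a strategy that wins from $(s,\vec x)$, and play the same actions with one unit of $i$ less, up to the first step that drains or reloads $i$. The earlier steps do not consume $i$, so their actions are enabled. Suppose that, on every history, the action of that first step were also enabled and the step led to $W$. We could then switch to a winning strategy. Runs without such a step are unchanged, so we would win with one unit less. This contradicts minimality.

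On some history, with last step $(s',a,t)$, one of the following therefore happens.
\begin{itemize}
\item The action is not enabled with one unit less. Then $\vec x(i)=\gamma(s',a)(i)$.
\item The step drains $i$ and takes the original run to some $(t,\vec y)\in W$ that is not winning with one unit of $i$ less. Then $\vec x(i)=\gamma(s',a)(i)+\vec y(i)$.
\end{itemize}
In the second case, every resource drained earlier on the history was drained while $i$ was retained. By ($*$), the last step reloads it. The last step also reloads $j$. So $(t,\vec y)$ is an $(I\setminus\{j\})$-configuration. It lies above some $(t,\vec y')\in M_{I\setminus\{j\}}$, and $\vec y'(i)=\vec y(i)$ because no unit of $i$ can be spared.

Hence a regular coordinate takes at most $1+N+N\,|M_{I\setminus\{j\}}|$ values on $M_I$. Two elements of $M_I$ with the same state and the same regular coordinates are comparable, and thus equal. Consequently,
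\[
|M_I|\le|S|\cdot\bigl(1+N+N\max_{j\in I}|M_{I\setminus\{j\}}|\bigr)^{d}.
\]
As $|S|\le N$ and $d$ is fixed, this is a polynomial bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:short}}

\begin{proof}
Let $\Theta_i$ contain all numbers $\gamma(s,a)(i)$ and all numbers $\gamma(s,a)(i)+\vec w(i)$, where $(t,\vec w)$ is a minimal element of $W$. By Lemma~\ref{lem:few}, these sets have polynomial size. The \emph{class} of a level of resource $i$ is the number of elements of $\Theta_i$ that do not exceed it. Whether an action is $W$-safe in $(s,\vec x)$ depends only on $s$ and the classes of the levels, and it does so monotonically.

Take a shortest $W$-witness $z_0,\dots,z_n$ from $z$. For a position $p$ and a resource $i$, consider the maximal segment of the path around $p$ on which no step reloads $i$. We say that $i$ is
\begin{itemize}
\item \emph{fresh} at $p$ if the segment does not drain $i$ before $p$;
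\item \emph{open} at $p$ if it drains $i$ both before and after $p$;
\item \emph{spent} at $p$ if it drains $i$ before $p$ but not after $p$.
\end{itemize}
The \emph{label} of $p$ records the state, the class and the status of every resource, and the exact levels of the fresh resources. A fresh resource is full or has its initial level. So the number $\Lambda$ of labels is polynomial.

The \emph{depth} of $p$ is the number of open resources. A resource becomes open, or stops being open, only at a step that drains it. If $j$ becomes open while $i$ is open, then that step drains $j$ and retains $i$. By ($*$), no step can drain $i$ while $j$ stays open. So the open resources behave as a stack. In particular, if the depth between $p$ and $p'$ never falls below the depth of $p$, then the resources open at $p$ stay open up to $p'$.

Two such positions $p<p'<n$ cannot have the same label. If they did, we could delete the steps between them. A fresh resource has the same level at $p$ and $p'$. An open resource is not reloaded in between, so its level at $p$ is at least that at $p'$. A spent resource has the same class at both positions, and the steps after $p'$ do not change its level before they reload it. So no class on the rest of the path decreases, and we obtain a shorter $W$-witness.

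Let $\ell_h$ be the largest number of consecutive positions below $n$ that all have depth at least $h$. In such an interval, the positions of depth exactly $h$ have distinct labels. Therefore $\ell_h\le\Lambda+(\Lambda+1)\ell_{h+1}$, and $\ell_{d+1}=0$. This gives $n=\ell_0<(\Lambda+1)^{d+1}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{source} F.~Blahoudek, P.~Novotný, M.~Ornik, P.~Thangeda, and U.~Topcu, ``Efficient strategy synthesis for MDPs with resource constraints,'' arXiv:2105.02099, 2021.

\bibitem{cav} F.~Blahoudek, T.~Brázdil, P.~Novotný, M.~Ornik, P.~Thangeda, and U.~Topcu, ``Qualitative controller synthesis for consumption Markov decision processes,'' in \emph{Proc. CAV}, 2020.

\bibitem{cgames} T.~Brázdil, K.~Chatterjee, A.~Kučera, and P.~Novotný, ``Efficient controller synthesis for consumption games with multiple resource types,'' in \emph{Proc. CAV}, 2012.

\bibitem{jls} M.~Jurdziński, R.~Lazić, and S.~Schmitz, ``Fixed-dimensional energy games are in pseudo-polynomial time,'' in \emph{Proc. ICALP}, 2015.

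\bibitem{fjls} U.~Fahrenberg, L.~Juhl, K.~G. Larsen, and J.~Srba, ``Energy games in multiweighted automata,'' in \emph{Proc. ICTAC}, 2011.

\bibitem{multiagent} M.~Cubuktepe, F.~Blahoudek, and U.~Topcu, ``Polynomial-time algorithms for multi-agent minimal-capacity planning,'' arXiv:2105.01225, 2021.

\bibitem{shield} M.~Ajdarów, Š.~Brlej, and P.~Novotný, ``Shielding in resource-constrained goal POMDPs,'' in \emph{Proc. AAAI}, 2023.

\bibitem{yin} Y.~Yin, P.~Yu, A.~Turrini, Z.~Chi, Y.~Li, and L.~Zhang, ``Resource-constrained robotic planning in the face of mixed uncertainty,'' arXiv:2605.05797, 2026.

\bibitem{comin} C.~Comin, ``Explicit strongly polynomial bounds for mean-payoff and parity games,'' arXiv:2612.09645, 2026.

\bibitem{kirsten} D.~Kirsten, ``Distance desert automata and the star height problem,'' \emph{RAIRO Theor. Inform. Appl.}, vol.~39, 2005.

\bibitem{cl} T.~Colcombet and C.~Löding, ``The non-deterministic Mostowski hierarchy and distance-parity automata,'' in \emph{Proc. ICALP}, 2008.

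\bibitem{jkh} M.~Jurdziński, O.~Kupferman, and T.~A. Henzinger, ``Trading probability for fairness,'' in \emph{Proc. CSL}, 2002.

\bibitem{cjh} K.~Chatterjee, M.~Jurdziński, and T.~A. Henzinger, ``Simple stochastic parity games,'' in \emph{Proc. CSL}, 2003.

\bibitem{khachiyan} L.~Khachiyan, E.~Boros, K.~Borys, K.~Elbassioni, V.~Gurvich, G.~Rudolf, and J.~Zhao, ``On short paths interdiction problems: Total and node-wise limited interdiction,'' \emph{Theory Comput. Syst.}, vol.~43, 2008.

\bibitem{bk} C.~Baier and J.-P. Katoen, \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{rrs} M.~Randour, J.-F. Raskin, and O.~Sankur, ``Percentile queries in multi-dimensional Markov decision processes,'' in \emph{Proc. CAV}, 2015.

\bibitem{fj} J.~Fearnley and M.~Jurdziński, ``Reachability in two-clock timed automata is PSPACE-complete,'' \emph{Inf. Comput.}, vol.~243, 2015.

\bibitem{chkx} J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia, ``Strong computational lower bounds via parameterized complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~72, 2006.

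\bibitem{fearnley} J.~Fearnley, preprint on fixed points of $\ell_\infty$-contractions, 2026, Theorem~3.9 and Section~4. Cited after~\cite{comin}, where it is reference~5.

\bibitem{cd} K.~Chatterjee and L.~Doyen, ``Energy parity games,'' \emph{Theor. Comput. Sci.}, vol.~458, 2012.

\bibitem{dah} L.~de~Alfaro and T.~A. Henzinger, ``Concurrent omega-regular games,'' in \emph{Proc. LICS}, 2000.

\end{thebibliography}

\end{document}
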